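\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{enumitem}
\usepackage[in]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\let\epsilon\varepsilon
\newcommand{\rn}{\bm}
\newcommand{\df}{\stackrel{\text{def}}{=}}
\DeclareMathOperator{\VCN}{VCN}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{Optimal Agnostic High-arity Sample Compression}
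\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In classical classification, arbitrarily labeled samples are no harder to compress than realizable ones. We show that this fails for the high-arity schemes of Coregliano and Opich. For classes of bounded $\VCN_k$ dimension with $k\geq 3$, keeping $s$ points per coordinate and $s\log_2 s$ extra bits, excess loss $\epsilon$ requires $s=\Theta((\epsilon^{-2}\ln(1/\epsilon))^{1-1/k})$ in the worst case, against $\Theta(1/\epsilon)$ for realizable samples. More generally, we determine up to a constant factor the optimal excess loss for every larger amount of extra information, in both the partite and the non-partite setting.
\end{abstract}

\section{Introduction}

Suppose that the labels of a sample need not come from any member of a class $\cH$. How much of the sample must be kept in order to recover a hypothesis that fits it within $\epsilon$ of the best member of $\cH$? A procedure for this task is called an approximate agnostic sample compression scheme.

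In classical learning with the $0/1$-loss, noise costs nothing. One discards the examples on which the best hypothesis is wrong and compresses the others~\cite[Theorem~3.3]{DMY16}. For a class of finite VC dimension, the result has bounded size, even when $\epsilon=0$~\cite{MY16}.

In high-arity learning, a sample consists of $m$ points from each of $k$ sets and a label on each of the $m^k$ resulting tuples. A subsample is a subgrid, so noisy labels can no longer be discarded one at a time. The following works are the closest to ours.
\begin{itemize}
\item In~\cite{DMY16}, David--Moran--Yehudayoff show that agnostic learnability is equivalent to approximate agnostic compressibility. Their Theorem~4.3 turns a learner that uses $s$ examples into a scheme that keeps $s$ examples and $O(s\log s)$ extra bits.
\item In~\cite{CM24}, Coregliano--Malliaris characterize high-arity agnostic learnability with finitely many labels by finiteness of the $\VCN_k$ dimension. This dimension extends the graph VC dimension of Livni--Mansour~\cite{LM19}.
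\item In~\cite{CO26}, Coregliano--Opich define high-arity compression schemes, which keep a labeled subgrid of side $s$ and a \emph{header} taking one of $h$ values. They prove that schemes of non-trivial quality, meaning $\ln h+ks\ln m=o(m)$, yield learners. In their Section~4.2, they sketch how the equivalence of~\cite{DMY16} lifts to high arity. Applied to an agnostic learner of constant confidence, this keeps $\Omega(\epsilon^{-2})$ points per coordinate. They give no lower bound.
\end{itemize}

In this work, we determine how far this last result can be improved. Take the $0/1$-loss and $h=s^s$, that is, $s\log_2s$ extra bits. Then the least $s$ that achieves accuracy $\epsilon$ for all classes of $\VCN_k$ dimension at most $d$ behaves as follows when $\epsilon\to0$ (Corollary~\ref{cor:size}; the first row is the classical one).
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
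 & realizable samples & arbitrary samples\\
\hline
$k=1$ & bounded & bounded\\
$k=2$ & $\Theta(d/\epsilon)$ & $\Theta(d^2/\epsilon)$\\
$k\geq3$ & $\Theta(d/\epsilon)$ & $\Theta\bigl(d\cdot(d\,\epsilon^{-2}\ln(1/\epsilon))^{1-1/k}\bigr)$
\end{tabular}
\end{center}
Thus the exponent $2$ improves to $2-2/k$ and no further. From arity $3$ on, agnostic compression is polynomially more expensive in $1/\epsilon$ than realizable compression. Theorems~\ref{thm:part} and~\ref{thm:nonpart} give the optimal accuracy for every $h\geq s^s$. They show that the gap closes only when the header has on the order of $ds^{k-1}\log s$ bits, which is enough to write down the values of a hypothesis on the whole subgrid.

The exponent arises as follows, ignoring $d$ and logarithms. A header of $t^{k-1}$ bits locates the best hypothesis to within distance $1/t$. Minimizing the loss on the subgrid over so small a ball has excess loss $1/\sqrt{st}$, rather than $1/\sqrt{s}$. For the lower bound, we hide a set of density $1/t$ in a grid of side $t$, under noise that depends on the first coordinate. The set is too complex for the header to describe. The bias of the noise is about $\sqrt{t/s}$, which the full sample reveals but no subgrid does, however it is chosen.

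\subsection{Other related work}

In arity $1$, gaps between agnostic and realizable compression are known for losses other than the $0/1$-loss~\cite{DMY16}. See~\cite{AHKS24,ZYW26} for approximate agnostic schemes in regression.

Several of our tools are borrowed. Lemma~\ref{lem:line} is essentially Long's noise-tolerant version~\cite{Lon99} of the one-inclusion predictor of~\cite{HLW94}; see~\cite{MQZ26} for a sharper form. Lemma~\ref{lem:grid} passes from a predictor to a cover in the manner of~\cite{BI91,Hau95}, and gives a quantitative packing lemma of the kind studied in~\cite{CM25}. Counting patterns on a grid line by line appears in~\cite{HMS26}. Lemma~\ref{lem:conc} applies offset symmetrization~\cite{LRS15,ZH18} one coordinate at a time. Sparse sets under label noise are a classical source of logarithmic factors in lower bounds~\cite{MN06}, and graphs of bounded degree are already among the examples of~\cite{CM24}. The use of Ramsey's Theorem against compression schemes goes back at least to~\cite{DMY16}.

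\subsection{General notation}

We write $\NN\df\{0,1,\ldots\}$ and $[n]\df\{1,\ldots,n\}$. The set of injections $[k]\to[m]$ is $([m])_k$, and $S_k\df([k])_k$. Sets are identified with their indicator functions, and random variables are in bold. Throughout, $k\geq2$, $d\geq1$, the label set $Y$ is finite, and classes are non-empty. The letters $c,C$ denote positive constants that depend only on $k$ and $|Y|$ and may change from line to line.

We take all domains to be countable, so that measurability is automatic. The proofs work unchanged on arbitrary domains if the maps of a scheme are not required to be measurable.

The \emph{Natarajan dimension} of $\cF\subseteq Y^Z$ is the supremum of the sizes of finite sets $V\subseteq Z$ on which one can prescribe two distinct labels per point so that all $2^{|V|}$ choices are realized by $\cF$. For $|Y|=2$, it is the VC dimension. Besides the Sauer--Shelah Lemma, we use two published facts.
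\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} A class of Natarajan dimension at most $d$ has at most $\sum_{i\leq d}\binom{n}{i}|Y|^{2i}$ restrictions to any $n$ points~\cite{HL95}. This number is at most $(1+n|Y|^2)^d$, and at most $(en|Y|^2/d)^d$ if $n\geq d$.
\item\label{F2} A set $U\subseteq\{0,1\}^n$ of VC dimension at most $D$ spans at most $D|U|$ edges of the hypercube~\cite{HLW94}.
\end{enumerate}

\section{Partite setting}

We use the definitions of~\cite{CO26}, stated for one sample size at a time.

\begin{definition}[Partite setting]\label{def:part}
Let $X\df X_1\times\cdots\times X_k$, let $\cH\subseteq Y^X$, and let $\ell\colon X\times Y\times Y\to[0,1]$ be a loss function.
\begin{enumerate}[label=\arabic*.]
\item A \emph{line} of a product set is obtained by fixing all coordinates but one. The dimension $\VCN_k(\cH)$ is the supremum of the Natarajan dimensions of the restrictions of $\cH$ to lines.
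\item A \emph{labeled sample} of size $m$ is any pair $(x,y)\in(\prod_iX_i^m)\times Y^{[m]^k}$. For $\alpha\in[m]^k$, put $x_\alpha\df((x_i)_{\alpha_i})_{i=1}^k$. For $H\colon X\to Y$, put $H^*_m(x)\df(H(x_\alpha))_{\alpha\in[m]^k}$ and
\[
L_{x,y}(H)\df\frac1{m^k}\sum_{\alpha\in[m]^k}\ell\bigl(x_\alpha,H(x_\alpha),y_\alpha\bigr).
\]
\item A tuple $\sigma$ of maps $\sigma_1,\ldots,\sigma_k\colon[s]\to[m]$ induces a labeled sample $\sigma^\#(x,y)$ of size $s$, with points $(x_i)_{\sigma_i(v)}$ and labels $y_{\sigma_1(\beta_1),\ldots,\sigma_k(\beta_k)}$.

An \emph{$(m,s,h)$-scheme} assigns to each labeled sample $(x,y)$ of size $m$ such a tuple $\sigma$ of injections and a header $\eta\in[h]$. It outputs $\rho(\sigma^\#(x,y),\eta)\in Y^X$, where $\rho$ is a fixed \emph{reconstruction map}. The scheme is \emph{proper} if $\rho$ takes values in $\cH$. If the $\sigma_i$ need not be injective, we speak of a scheme \emph{with repetitions}.
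\item The \emph{excess loss} of a scheme is the supremum over all $(x,y)$ of
\[
L_{x,y}(G)-\min_{H\in\cH}L_{x,y}(H),
\]
where $G$ is the output on $(x,y)$. Its infimum over all $(m,s,h)$-schemes is $\epsilon^{\ag}_{\cH}(m,s,h)$. For the $0/1$-loss, we define $\epsilon^{\re}_{\cH}(m,s,h)$ in the same way, using only the \emph{realizable} samples $(x,F^*_m(x))$ with $F\in\cH$. Both quantities are non-increasing in $s$ and $h$.
\item The class $\cL_{k,d}$ consists of the finite subsets of $\NN^k$ that have at most $d$ points on every line. Its $\VCN_k$ dimension is $d$, and we always equip it with the $0/1$-loss.
\end{enumerate}
\end{definition}

We prove four lemmas toward the upper bound and two toward the lower bound. The first concerns a single line.

\begin{lemma}\label{lem:line}
Let $\cF\subseteq Y^Z$ have Natarajan dimension at most $d$, and let $t\geq1$. There is a prediction rule with the following property. Let $f\in\cF$, let $g\colon Z\to Y$ be arbitrary, and let $\rn z_0,\ldots,\rn z_t$ be i.i.d.\ from a finitely supported distribution $\nu$. Given $(\rn z_j,g(\rn z_j))_{j=1}^t$ and $\rn z_0$, the rule fails to output $g(\rn z_0)$ with probability at most $C(\nu(f\neq g)+d/t)$.
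\end{lemma}

\begin{proof}
Suppose first that $Y=\{0,1\}$. For finite $V\subseteq Z$ and $v\in\{0,1\}^V$, let $r(v)$ be the Hamming distance from $v$ to $\cF|_V$. The set $\{v\mid r(v)\leq j\}$ has VC dimension less than $10a$, where $a\df d+j$. Otherwise the Sauer--Shelah Lemma would give
\[
2^{10a}\leq\Biggl(\sum_{i\leq a}\binom{10a}{i}\Biggr)^2\leq(10e)^{2a},
\]
which is false.

For any $U\subseteq\{0,1\}^V$, every hypercube edge inside $U$ lies inside $\{v\in U\mid j-1\leq r(v)\leq j\}$ for some $j\geq1$. By~\ref{F2}, $U$ therefore spans at most $\sum_{v\in U}20(d+r(v)+1)$ edges. By Hall's Theorem, the hypercube has an orientation in which each $v$ is the tail of at most $20(d+r(v)+1)$ edges. Fix one such orientation for each $V$.

If $\rn z_0$ is among the labeled points, the rule copies its label. Otherwise, the labels determine an edge of the hypercube on $V=\{\rn z_0,\ldots,\rn z_t\}$, and the rule predicts according to the head of this edge. It errs only if $g|_V$ is the tail. Among the $t+1$ ways of holding out one term of the sequence, at most $20(d+1+|\{j\mid f(\rn z_j)\neq g(\rn z_j)\}|)$ thus lead to an error. The bound follows by exchangeability.

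For general $Y$, fact~\ref{F1} shows that each class $\{f^{-1}(b)\mid f\in\cF\}$ with $b\in Y$ has VC dimension at most $Cd$. Run the binary rule for every $b$, output a label whose rule predicts $1$ (any label if there is none), and take a union bound.
\end{proof}

Since the rule tolerates wrong labels, it can be fed its own predictions. Let
\[
M(t)\df2(1+t|Y|^2)^{dt^{k-1}}.
\]

\begin{lemma}\label{lem:grid}
Let $\VCN_k(\cH)\leq d$ and $t\geq1$. There is a map $\cA$ from labeled samples of size $t$ to $Y^X$ such that the following hold for every finitely supported product distribution $\mu=\bigotimes_i\mu_i$ on $X$.
\begin{enumerate}
\item For $F\in\cH$ and $\rn x\sim\bigotimes_i\mu_i^t$, we have $\EE[\mu(\cA(\rn x,F^*_t(\rn x))\neq F)]\leq Cd/t$.
\item There is a list of at most $M(t)$ members of $\cH$ such that every $F\in\cH$ satisfies $\mu(F\neq G)\leq Cd/t$ for some $G$ in the list.
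\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rn G_0\df F$. For $i\in[k]$ and $w\in X$, consider the line through $w$ in direction $i$. Define $\rn G_i(w)$ by running the rule of Lemma~\ref{lem:line} for the restriction of $\cH$ to this line, on the $t$ points given by $\rn x_i$, labeled by $\rn G_{i-1}$. Unwinding the recursion shows that $\rn G_k$ uses $F$ only through $F^*_t(\rn x)$. This defines $\cA$.

Let $e_i\df\EE[\mu(\rn G_i\neq F)]$. The function $\rn G_{i-1}$ is independent of $\rn x_i$. We may thus condition on it, apply Lemma~\ref{lem:line} on each line in direction $i$, and average over the lines. This gives $e_i\leq e_{i-1}+C(e_{i-1}+d/t)$. As $e_0=0$, item~(i) follows.

Let $\delta$ be the bound in~(i), and let $\cP\subseteq\cH$ be a maximal set with pairwise $\mu$-distances greater than $4\delta$. It is finite because $\mu$ has finite support. By Markov's Inequality and averaging, there is an $x$ such that $\cA(x,F^*_t(x))$ is within $2\delta$ of $F$ for at least half of the $F\in\cP$. These $F$ have distinct patterns $F^*_t(x)$. Since $[t]^k$ is a union of $t^{k-1}$ lines, \ref{F1} gives $|\cP|\leq M(t)$. By maximality, $\cP$ is the required list.
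\end{proof}

The next lemma finds a subgrid that is especially accurate for functions of small mean absolute value.

\begin{lemma}\label{lem:conc}
Let $\cG$ be a finite family of functions $[m]^k\to[-1,1]$ that contains $0$ and has at most $B$ restrictions to any set of at most $2n$ points on a line. Let $0<\lambda\leq1/3$. Then there are maps $\sigma_1,\ldots,\sigma_k\colon[n]\to[m]$ such that every $g\in\cG$ satisfies
\[
Pg\leq P_\sigma g+C\left(\lambda P_\sigma|g|+\frac{\ln(2B)}{\lambda n}\right).
\]
Here $P$ averages over $[m]^k$, and $P_\sigma$ averages over the tuples $(\sigma_1(\beta_1),\ldots,\sigma_k(\beta_k))$ with $\beta\in[n]^k$.
\end{lemma}

\begin{proof}
Let $\cG'\df\cG\cup\{|g|\mid g\in\cG\}$. Fix a line, and let $\rn z,\rn z_1,\ldots,\rn z_n$ be independent uniform points of it. We claim that
\begin{equation}\label{eq:offset}
\EE\max_{g\in\cG'}\Biggl(\EE\bigl[(g-\lambda|g|)(\rn z)\bigr]-\frac1n\sum_{j=1}^n(g+\lambda|g|)(\rn z_j)\Biggr)\leq\frac{\ln(2B)}{\lambda n}.
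\end{equation}
Introduce independent copies $\rn z'_j$ and uniform signs $\rn\zeta_j$. By Jensen's Inequality and symmetry, the left-hand side is at most $\EE[\max_g\rn W_g]/n$, where
\[
\rn W_g\df\sum_{j=1}^n\Bigl(\rn\zeta_j\bigl(g(\rn z'_j)-g(\rn z_j)\bigr)-\lambda\bigl(|g(\rn z'_j)|+|g(\rn z_j)|\bigr)\Bigr).
\]
Condition on the $2n$ points, so that there are at most $2B$ different variables $\rn W_g$. For $a,b\in[-1,1]$, we have $\cosh(\lambda(a-b))\leq e^{\lambda^2(a-b)^2/2}\leq e^{\lambda^2(|a|+|b|)}$, so $\EE[e^{\lambda\rn W_g}]\leq1$. Hence $\EE[\max_g\rn W_g]\leq\ln(2B)/\lambda$, which proves~\eqref{eq:offset}.

Now choose all values of the $\sigma_i$ independently and uniformly. Let $P_i$ average the first $i$ coordinates along $\sigma_1,\ldots,\sigma_i$ and the others over $[m]$, so that $P_0=P$ and $P_k=P_\sigma$. Put
\[
\Delta_i\df\max_{g\in\cG'}\bigl(P_{i-1}(g-\lambda|g|)-P_i(g+\lambda|g|)\bigr)\geq0.
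\]
Given $\sigma_1,\ldots,\sigma_{i-1}$, the expression being maximized is an average, over lines in direction $i$, of the one in~\eqref{eq:offset}. The maximum of an average is at most the average of the maxima, so $\Delta_i$ has expectation at most $\ln(2B)/(\lambda n)$. Fix $\sigma$ with $\Delta\df\sum_i\Delta_i\leq k\ln(2B)/(\lambda n)$.

Applying the definition of $\Delta_i$ to $|g|$ gives $P_{i-1}|g|\leq2P_i|g|+2\Delta$, and so $P_i|g|\leq2^k(P_k|g|+2\Delta)$ for all $i$. Applying it to $g$ and summing over $i$ gives
\[
P_0g-P_kg\leq\Delta+\lambda\sum_{i=1}^k\bigl(P_{i-1}|g|+P_i|g|\bigr)\leq\Delta+2^{k+1}k\lambda\bigl(P_k|g|+2\Delta\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:schemes}
Let $\VCN_k(\cH)\leq d$, let $n\geq t\geq2$ and $m\geq1$, and let $0<\lambda\leq1/3$. The following schemes with repetitions exist.
\begin{enumerate}
\item An $(m,n,1)$-scheme whose output on a realizable sample differs from the labels on at most a $Cd/n$ fraction of the tuples.
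\item An $(m,n,M(t))$-scheme whose output differs from some minimizer $F\in\cH$ of $L_{x,y}$ on at most a $Cd/t$ fraction of the tuples. In particular, its excess loss is at most $Cd/t$.
\item A proper $(m,n,M(t))$-scheme with excess loss at most $C\bigl(\lambda d/t+d\ln(n)/(\lambda n)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The distribution of $x_\alpha$ for uniform $\alpha\in[m]^k$ is a product distribution. For~(i), apply Lemma~\ref{lem:grid}(i) to it, with $n$ in place of $t$, and select indices that do at least as well as the expectation. For~(ii), select $t$ indices per coordinate in the same way for the labels of $F$, pad the selection, and let the header name the pattern of $F$ on this grid. The reconstruction map knows the grid, on which $\cH$ has at most $M(t)$ patterns.

For~(iii), fix in advance, for every unlabeled sample of size $n$, a list as in Lemma~\ref{lem:grid}(ii) for its empirical product distribution. Let $\delta=Cd/t$ be the radius in that lemma. Given $(x,y)$, choose a minimizer $F\in\cH$ of $L_{x,y}$ and put
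\[
g_H(\alpha)\df\ell\bigl(x_\alpha,H(x_\alpha),y_\alpha\bigr)-\ell\bigl(x_\alpha,F(x_\alpha),y_\alpha\bigr)\qquad(H\in\cH).
\]
By~\ref{F1}, Lemma~\ref{lem:conc} applies to these functions with $B=(1+2n|Y|^2)^d$. Select the $\sigma$ it provides, and let $\mu$ be the empirical product distribution of the selected points. The header names a member $G$ of the list for these points with $\mu(F\neq G)\leq\delta$.

The reconstruction map outputs a hypothesis $H$ that has least loss on $\sigma^\#(x,y)$ among the members of $\cH$ within $\mu$-distance $\delta$ of $G$. Since $F$ is a candidate, $P_\sigma g_H\leq0$. Moreover, $P_\sigma|g_H|\leq\mu(H\neq F)\leq2\delta$. Lemma~\ref{lem:conc} now bounds $Pg_H=L_{x,y}(H)-L_{x,y}(F)$ as claimed.
\end{proof}

We turn to the main lower bound. The difficulty is that the subgrid is chosen after all labels have been seen. We deal with this by showing that each fixed choice succeeds with probability small enough for a union bound over all choices.

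\begin{lemma}\label{lem:plant}
Let $m,s,h,t$ be positive integers with $t\geq d^2$ and $N\df dt^{k-1}/(16k)\geq64$. Put
\[
p\df\frac{d}{16kt},\qquad
\gamma\df\min\Biggl\{\frac12,\sqrt{\frac{t\ln t}{1536ks}}\Biggr\},\qquad
q\df\left\lceil\frac{8\ln(8t^k)}{\gamma^2}\right\rceil.
\]
If $m\geq\max\{s,tq\}$ and
\begin{equation}\label{eq:budget}
\ln(8h)+ks\ln(2tq)\leq\frac{N\ln t}{32},
\end{equation}
then $\epsilon^{\ag}_{\cL_{k,d}}(m,s,h)\geq2^{-k-3}\gamma p$.
\end{lemma}

\begin{proof}
Fix an $(m,s,h)$-scheme. We construct a random sample on which, with positive probability, the scheme has the stated excess loss.

\medskip\noindent\emph{The hidden set.}
Let $\rn A$ contain each point of $[t]^k$ independently with probability $p$, so that $\EE|\rn A|=pt^k=N$. Delete every point that lies on a line containing more than $d$ points of $\rn A$, and call the result $\rn E$. Then $\rn E\in\cL_{k,d}$.

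Given that a point belongs to $\rn A$, Markov's Inequality shows that it is deleted with probability at most $kpt/d=1/16$. Hence $\PP[|\rn A\setminus\rn E|>N/4]\leq1/4$. By Chebyshev's Inequality, $\PP[|\rn A|<3N/4]\leq16/N\leq1/4$. So, with probability at least $1/2$,
\begin{equation}\label{eq:large}
|\rn E|\geq N/2.
\end{equation}

\medskip\noindent\emph{The sample.}
Let $m'\geq m/2$ be the largest multiple of $tq$ that is at most $m$. Split $[m']$ into $tq$ equal groups, named by the pairs $(a,j)\in[t]\times[q]$, and let the other indices form group $0$. In every coordinate, the indices of group $(a,j)$ carry the point $a$, and those of group $0$ carry the point $0$. This defines $x$.

Given $\rn A$, take independent bits $\rn\xi_{w,j}$ for $w\in[t]^k$ and $j\in[q]$, with mean $(1+\gamma)/2$ if $w\in\rn E$ and mean $(1-\gamma)/2$ otherwise. If $\alpha\in[m']^k$ and $\alpha_1$ lies in group $(a,j)$, let $\rn y_\alpha\df\rn\xi_{x_\alpha,j}$. All other labels are $0$.

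By Hoeffding's Inequality, with probability at least $1-t^ke^{-q\gamma^2/8}\geq7/8$, the average $q^{-1}\sum_j(2\rn\xi_{w,j}-1)$ is at least $\gamma/2$ for all $w\in\rn E$ and at most $-\gamma/2$ for all other $w\in[t]^k$. Also, $\rn E$ has no loss outside $[m']^k$. On this event, every $G\subseteq\NN^k$ therefore satisfies
\begin{equation}\label{eq:margin}
L_{x,\rn y}(G)-L_{x,\rn y}(\rn E)\geq\frac{\gamma}{2(2t)^k}\cdot\bigl|(G\cap[t]^k)\mathbin{\triangle}\rn E\bigr|.
\end{equation}

\medskip\noindent\emph{A fixed choice.}
A \emph{template} consists of a header and the ordered list of the groups of the $ks$ selected indices. There are at most $h(2tq)^{ks}$ templates. Fix one, and let $J\subseteq[t]\times[q]$ be the set of non-zero groups it uses in the first coordinate, so that $|J|\leq s$. Call $\rn\xi_{w,j}$ \emph{visible} if $(w_1,j)\in J$. The template and the visible bits determine an input of the reconstruction map. Let $\rn G$ be the corresponding output intersected with $[t]^k$, and put
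\[
\rn W\df|\rn G\cap\rn A|-|\rn G\setminus\rn A|.
\]
We claim that
\begin{equation}\label{eq:tail}
\PP[\rn W\geq N/4]\leq t^{-N/32}.
\end{equation}

Regard $\PP$ as the joint law of $\rn A$ and the visible bits. Let $\QQ$ be the law under which $\rn A$ has the same distribution, but the visible bits are i.i.d.\ with mean $(1-\gamma)/2$ and independent of $\rn A$. Under $\QQ$, the sets $\rn G$ and $\rn A$ are independent. The number $\theta\df(1-p)/p$ satisfies $p\theta+(1-p)/\theta=1$, so $\EE_\QQ[\theta^{\rn W}]=1$. Since $\theta\geq t/d\geq\sqrt t$, Markov's Inequality gives
\[
\QQ[\rn W\geq N/4]\leq t^{-N/8}.
\]

Each set $\{w\in[t]^k\mid w_1=a\}$ is a union of $t^{k-2}$ lines, and so contains at most $dt^{k-2}$ points of $\rn E$. Given $\rn A$, the two laws thus differ on at most $sdt^{k-2}=16ksN/t$ independent bits. For each such bit, the likelihood ratio has second moment $(1+3\gamma^2)/(1-\gamma^2)\leq1+6\gamma^2$ under $\QQ$. Hence
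\[
\EE_\QQ\Biggl[\left(\frac{\mathrm d\PP}{\mathrm d\QQ}\right)^2\Biggr]\leq\exp\left(\frac{96k\gamma^2sN}{t}\right)\leq t^{N/16}.
\]
The last two displays and the Cauchy--Schwarz Inequality give~\eqref{eq:tail}.

\medskip\noindent\emph{All choices.}
By~\eqref{eq:budget} and~\eqref{eq:tail}, with probability at least $7/8$ every template has $\rn W<N/4$. As $1/2+1/8+1/8<1$, some outcome satisfies this together with~\eqref{eq:large} and~\eqref{eq:margin}. Consider the template that the scheme uses on this outcome. Since $\rn E\subseteq\rn A$,
\[
|\rn G\mathbin{\triangle}\rn E|=|\rn E|-\bigl(|\rn G\cap\rn E|-|\rn G\setminus\rn E|\bigr)\geq|\rn E|-\rn W\geq N/4.
\]
By~\eqref{eq:margin}, the excess loss is at least $\gamma N/(8(2t)^k)=2^{-k-3}\gamma p$.
\end{proof}

The union bound fails when the header is very long. The following lemma covers that range.

\begin{lemma}\label{lem:ramsey}
If $s\geq d$ and $m\geq4s$, then $\epsilon^{\re}_{\cL_{k,d}}(m,s,h)\geq d/(32s)$ for every $h$.
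\end{lemma}

\begin{proof}
Fix a scheme and let $n\df4s$. List the $n$ cyclic intervals of length $d$ in $[n]$ as $D_1,\ldots,D_n$, pairing opposite intervals so that $D_{2v-1}\cap D_{2v}=\varnothing$. For any positive integers $a_1<\cdots<a_n$, the set
\[
E\df\{(a_v,b,0,\ldots,0)\mid v\in[n],\ b\in D_v\}
\]
belongs to $\cL_{k,d}$. Consider the sample labeled by $E$ in which the first coordinate lists each $a_v$ exactly $\lfloor m/n\rfloor$ times, the second lists each $b\in[n]$ exactly $\lfloor m/n\rfloor$ times, and all remaining points are $0$.

The input of the reconstruction map is described by a pair $(I,u)$. Here $I$ is the set of non-zero points selected in the first coordinate. The element $u$ records the ranks in $I\cup\{0\}$ of the points selected in that coordinate, the points selected in the other coordinates, the labels and the header. So $u$ ranges over a finite set $U$ that does not depend on the $a_v$. Let $G_{I,u}$ be the output, defined arbitrarily if $(I,u)$ describes no input.

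For $j\leq s+1$, color each set $B=\{b_1<\cdots<b_j\}$ of positive integers by the table
\[
\bigl(G_{B\setminus\{b_i\},u}(b_i,b,0,\ldots,0)\bigr)_{i\in[j],\,u\in U,\,b\in[n]}.
\]
By Ramsey's Theorem, we can choose $a_1<\cdots<a_n$ so that the color of a subset depends only on its size. Let $(I,u)$ describe the compression of the resulting sample. At least $s$ of the $2s$ pairs $\{a_{2v-1},a_{2v}\}$ are disjoint from $I$. The two points of such a pair have the same position relative to $I$, so $G_{I,u}$ takes the same values on their two rows for all $b\in[n]$. The corresponding rows of $E$ differ in $2d$ places. As $\lfloor m/n\rfloor\geq m/(2n)$, the loss is at least $2ds/(2n)^2=d/(32s)$.
\end{proof}

We can now state the full trade-off. For $h\geq s^s$, define
\begin{equation}\label{eq:rate}
\tau\df\min\Biggl\{s,\left(\frac{\ln h}{d\ln s}\right)^{1/(k-1)}\Biggr\},
\qquad
R(s,h)\df d\cdot\min\Biggl\{\frac1\tau,\sqrt{\frac{\ln s}{s\tau}}\Biggr\}.
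\end{equation}
Informally, $\tau$ is the side of the largest grid, within the selected one, on which the header can describe a hypothesis.

\begin{theorem}\label{thm:part}
Let $s$ be sufficiently large in terms of $k$, $|Y|$ and $d$, and let $h\geq s^s$.
\begin{enumerate}
\item For every class $\cH$ with $\VCN_k(\cH)\leq d$, every loss with values in $[0,1]$ and every $m\geq s$,
\[
\epsilon^{\ag}_{\cH}(m,s,h)\leq C\cdot R(s,h).
\]
If $\tau\ln s\leq s$, a proper scheme attains this bound. For the $0/1$-loss, $\epsilon^{\re}_{\cH}(m,s,h)\leq Cd/s$.
\item For every $m\geq Cs\ln s$,
\[
\epsilon^{\ag}_{\cL_{k,d}}(m,s,h)\geq c\cdot R(s,h)
\qquad\text{and}\qquad
\epsilon^{\re}_{\cL_{k,d}}(m,s,h)\geq cd/s.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $s\geq d^k$, so that $s^{1/k}\leq\tau\leq s$.

For~(i), let $n\df\lfloor s/(2k)\rfloor$ and $t\df\lfloor\tau/(6k)\rfloor$. A scheme with repetitions that selects $n$ indices per coordinate can be simulated without repetitions. Select $s$ distinct indices in each coordinate that include the required ones, and record in the header where each of the $kn$ required indices is found. This multiplies the header size by $s^{kn}\leq\sqrt h$. We also have $M(t)\leq s^{3dt^{k-1}}\leq\sqrt h$. So all three schemes of Lemma~\ref{lem:schemes} yield $(m,s,h)$-schemes.

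The first gives the realizable bound. If $\tau\ln s>s$, then $R(s,h)=d/\tau$, and we use the second. Otherwise, we use the third with $\lambda=\frac13\sqrt{\tau\ln(s)/s}$, which makes both of its terms at most $Cd\sqrt{\ln(s)/(s\tau)}$.

\medskip

For~(ii), the realizable bound is Lemma~\ref{lem:ramsey}. It also gives the agnostic bound when $\tau=s$, since then $R(s,h)=d/s$. So suppose that $\tau<s$, whence $\ln h=d\tau^{k-1}\ln s$. We apply Lemma~\ref{lem:plant} with $t\df\lceil2048k^3\tau\rceil$. For large $s$, we have $t\geq d^2$, $N\geq64$ and $\ln(s)/k\leq\ln t\leq2\ln s$. The definitions of $\gamma$ and $q$ give
\[
tq\leq C(t\ln t+s)\leq Cs\ln s\leq s^2/2,
\]
so the condition on $m$ holds. Condition~\eqref{eq:budget} holds because
\[
\ln(8h)+ks\ln(2tq)\leq\ln(8h)+2ks\ln s\leq4k\ln h
=\frac{2048k^3d\tau^{k-1}}{16k}\cdot\frac{\ln s}{32k}\leq\frac{N\ln t}{32}.
\]
Finally, $p\geq cd/\tau$ and $\gamma\geq c\min\{1,\sqrt{\tau\ln(s)/s}\}$, so $\gamma p\geq cR(s,h)$.
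\end{proof}

The first item below is the table of the introduction. The second identifies exactly which accuracies are available at the non-trivial quality of~\cite{CO26}.

\begin{corollary}\label{cor:size}
Consider the classes of $\VCN_k$ dimension at most $d$ over a fixed label set with $|Y|\geq2$, under the $0/1$-loss.
\begin{enumerate}
\item Let $s(\epsilon)$ be the least $s$ such that $\epsilon^{\ag}_\cH(m,s,s^s)\leq\epsilon$ for all these classes and all $m\geq s$. For $\epsilon$ small enough in terms of $k$, $|Y|$ and $d$,
\[
s(\epsilon)=
\begin{cases}
\Theta(d^2/\epsilon), & \text{if $k=2$},\\
\Theta\bigl(d\cdot(d\,\epsilon^{-2}\ln(1/\epsilon))^{1-1/k}\bigr), & \text{if $k\geq3$}.
\end{cases}
\]
The realizable analogue is $\Theta(d/\epsilon)$. The implied constants depend only on $k$ and $|Y|$.
\item Let $k\geq3$ and let $(\epsilon_m)$ be a positive sequence. Each of these classes has $(m,s_m,h_m)$-schemes with $\ln h_m+ks_m\ln m=o(m)$ and excess loss at most $\epsilon_m$ for all large $m$ if and only if
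\[
\omega_m\df\frac{\epsilon_m}{\sqrt{\ln m}}\left(\frac{m}{\ln m}\right)^{k/(2k-2)}\longrightarrow\infty.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds for $\cL_{k,d}$ hold over any $Y\supseteq\{0,1\}$, since on a binary sample, replacing other output labels by $0$ does not increase the loss. For $h=s^s$, we have $\tau=(s/d)^{1/(k-1)}$. For large $s$, this gives $R(s,s^s)=d^2/s$ if $k=2$, and
\[
R(s,s^s)=d^{(2k-1)/(2k-2)}\cdot\sqrt{\ln s}\cdot s^{-k/(2k-2)}
\]
if $k\geq3$. Item~(i) follows by solving for $s$; bounded values of $s$ are excluded by monotonicity.

For~(ii), suppose that the schemes exist for $\cL_{k,d}$. Fix a small $a>0$ and let $s\df\lfloor am/\ln m\rfloor$. For large $m$, we have $s_m\leq s$, $h_m\leq s^s$ and $m\geq Cs\ln s$. Theorem~\ref{thm:part}(ii) gives $\omega_m\geq ca^{-k/(2k-2)}$, and $a$ can be taken arbitrarily small. Conversely, if $\omega_m\to\infty$, let $a_m\df\max\{1/\omega_m,1/\ln m\}$, $s_m\df\lfloor a_mm/\ln m\rfloor$ and $h_m\df s_m^{s_m}$. Then $\ln h_m+ks_m\ln m=o(m)$. Since $k/(2k-2)<1$, Theorem~\ref{thm:part}(i) gives excess loss $o(\epsilon_m)$.
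\end{proof}

\section{Non-partite setting}

Here all points come from a single set, only injective tuples of indices are labeled, and the loss sees all orderings of a tuple at once. We transfer both bounds from the partite setting.

\begin{definition}[Non-partite setting]
Let $\cH\subseteq Y^{X^k}$ and $\ell\colon X^k\times Y^{S_k}\times Y^{S_k}\to[0,1]$.
\begin{enumerate}[label=\arabic*.]
\item For $H\colon X^k\to Y$, let $\overline H(w)\df(H(w\circ\pi))_{\pi\in S_k}$. The dimension $\VCN_k(\cH)$ is that of the partite class $\overline\cH\df\{\overline H\mid H\in\cH\}$. (By~\ref{F1}, using the lines of $\cH$ itself would change it by at most a constant factor.)
\item A \emph{labeled sample} of size $m$ is a pair $(x,y)\in X^m\times Y^{([m])_k}$. For $\alpha\in([m])_k$, put $x_\alpha\df x\circ\alpha$ and $\overline y_\alpha\df(y_{\alpha\circ\pi})_{\pi\in S_k}$. Let
\[
L_{x,y}(H)\df\frac1{|([m])_k|}\sum_{\alpha\in([m])_k}\ell\bigl(x_\alpha,\overline H(x_\alpha),\overline y_\alpha\bigr).
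\]
This is the empirical loss of~\cite{CO26} averaged over order choices. For the \emph{$0/1$-loss}, which is $1$ exactly when its two label vectors differ, all order choices give this same value.
\item An \emph{$(m,s,h)$-scheme} selects one injection $[s]\to[m]$ and a header in $[h]$. It reconstructs a function $X^k\to Y$ from the induced labeled subsample and the header. Properness, $\epsilon^{\ag}_\cH$ and $\epsilon^{\re}_\cH$ are as in Definition~\ref{def:part}.
\item The class $\cD_{k,d}$ consists of the $k$-uniform hypergraphs on a fixed countably infinite set that have finitely many edges and in which every $k-1$ vertices lie in at most $d$ edges. We view them as symmetric functions that vanish on tuples with a repeated vertex, and use the $0/1$-loss. This class has $\VCN_k$ dimension $d$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:nonpart}
Theorem~\ref{thm:part} holds in the non-partite setting with $\cD_{k,d}$ in place of $\cL_{k,d}$. Consequently, so does Corollary~\ref{cor:size}.
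\end{theorem}

\begin{proof}
We start with the upper bounds. Given a non-partite sample $(x,y)$, form the partite sample that has $x$ in each coordinate, label $\overline y_\alpha$ on each injective $\alpha$, and a new label $\bot$ on all other tuples. Extend $\ell$ by $0$ whenever one of its arguments is $\bot$. The partite loss of $\overline H$ is then $L_{x,y}(H)$ times the factor $|([m])_k|/m^k\geq k!/k^k$.

Apply Lemma~\ref{lem:schemes} to $\overline\cH$, with $n$, $t$ and $\lambda$ as in the proof of Theorem~\ref{thm:part}. Select $s$ indices that include all of the at most $kn$ required ones, and record their positions in the header. The reconstruction map can then rebuild the partite subsample, and the header size is at most $h$ as before. The proper scheme returns some $\overline H$ with $H\in\cH$, and we output $H$.

The scheme of Lemma~\ref{lem:schemes}(ii) returns a function $G'$ that differs from $\overline F$, for a minimizer $F$, on at most a $Cd/t$ fraction of $[m]^k$. We output $G(w)\df G'(w)_{\mathrm{id}}$, chosen arbitrarily if $G'(w)=\bot$. By a union bound over $S_k$, the functions $\overline G$ and $\overline F$ differ on at most $k!$ times that fraction. This proves the agnostic bound.

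For realizable samples, we cannot use Lemma~\ref{lem:schemes}(i) directly, as the labels of non-injective tuples are missing. Instead, let $F\in\cH$ realize the sample, and run the construction of Lemma~\ref{lem:grid} for $\overline\cH$ with $n$ independent uniform indices per coordinate, replacing the missing labels by a default value. We treat two ranges of $m$.

If $m\leq s$, the whole sample is selected and we output a consistent hypothesis. If $m>s$, we attach to each index a tag that tells the reconstruction map when two selected indices coincide; the recorded positions provide this information. The labels fed to the construction then differ from those of $\overline F$ on a fraction at most $k^2/m\leq k^2/s$ of $[m]^k$. To allow labels that depend on indices rather than on points, use in Lemma~\ref{lem:line} the hypercube with one coordinate for each of the $t+1$ terms of the sequence, repeated points included, placed in a uniformly random order. The class induced on these coordinates still has Natarajan dimension at most $d$, so the same proof bounds the error of this randomized rule by $C(\PP[f(\rn z_0)\neq\rn b_0]+d/t)$ for any i.i.d.\ labeled points $(\rn z_j,\rn b_j)$. Use one independent random order for each of the $k$ stages, with $t=n$. The recursion $e_i\leq e_{i-1}+C(e_{i-1}+d/n)$ now starts from $e_0\leq k^2/s$ and gives $e_k\leq Cd/s$. The final prediction depends only on the queried tuple of points, the selected subsample with its recorded positions, and the $k$ orders. Fix indices and orders that do at least as well as the expectation. After reordering the selected indices, each order is specified by the position of the query alone, so the header size is at most $s^{kn}(n+1)^k\leq h$. We pass from the resulting $G'$ to $G$ as above.

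\medskip

For the lower bounds, take the vertex set to be $([k]\times\NN)\cup\{*\}$. Each $E\in\cL_{k,d}$ gives a hypergraph $\widehat E\in\cD_{k,d}$ with edges $\{(1,w_1),\ldots,(k,w_k)\}$ for $w\in E$. Let $m_0\df\lfloor m/k\rfloor$. From a partite sample $(x,y)$ of size $m_0$, form a non-partite sample $(\widehat x,\widehat y)$ of size $m$ as follows. An index $(i,v)\in[k]\times[m_0]$ carries the vertex $(i,(x_i)_v)$, and the $m-km_0$ spare indices carry $*$. Every ordering of $\{(1,\alpha_1),\ldots,(k,\alpha_k)\}$ has label $y_\alpha$, and all other labels are $0$. Realizable samples go to realizable samples.

For a non-partite hypothesis $G$, let $G^\circ(w)\df G((1,w_1),\ldots,(k,w_k))$. With $\kappa\df m_0^k/\binom mk\geq(2k)^{-k}$, we have
\[
L_{\widehat x,\widehat y}(G)\geq\kappa L_{x,y}(G^\circ),
\qquad
L_{\widehat x,\widehat y}(\widehat E)=\kappa L_{x,y}(E).
\]
A partite scheme can simulate a non-partite $(m,s,h)$-scheme on $(\widehat x,\widehat y)$. In each coordinate, it selects $s$ indices that include the required ones. For each of the $s$ required indices, it records its position or the fact that it is spare. It then outputs $G^\circ$. The header size is $h(ks+1)^s\leq h^3$, so
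\[
\epsilon^{\ag}_{\cD_{k,d}}(m,s,h)\geq(2k)^{-k}\cdot\epsilon^{\ag}_{\cL_{k,d}}(m_0,s,h^3),
\]
and likewise for $\epsilon^{\re}$. Cubing $h$ multiplies $\tau$ by at most $3$, so $R(s,h^3)\geq R(s,h)/3$. Theorem~\ref{thm:part}(ii) completes the proof.
\end{proof}

\section{Discussion and final remarks}

\subsection{What about shorter headers?}

By monotonicity, the lower bound for $h=s^s$ holds for every smaller header. In particular, if size is measured as in~\cite{DMY16}, by points plus bits, then the optimal agnostic size is $\epsilon^{-2+2/k}$ up to logarithmic factors.

On partite samples whose points are distinct within each coordinate, the header $s^s$ can be removed at the price of doubling $s$. Indeed, the order of $s$ further points in each coordinate encodes $(s!)^k\geq s^s$ values. We have not determined the optimum for $h<s^s$ on samples with repeated points.

\subsection{Proper schemes and individual classes}

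Our agnostic schemes are proper when $\tau\ln s\leq s$, which includes the case $k\geq3$ and $h=s^s$. We do not know whether proper schemes attain $R(s,h)$ in the remaining range.

Theorems~\ref{thm:part} and~\ref{thm:nonpart} describe the worst class of a given dimension. Particular classes can do much better. It would be interesting to find a combinatorial parameter that determines the agnostic exponent of each class.

\end{document}
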